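\documentclass[onecolumn,amsmath,amssymb]{revtex4}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\sF}{\mathsf{F}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sI}{\mathsf{I}}

\begin{document}

\title{Hubs Make Cooperation Take Over at Small Temptation\\ in Highly Connected Random Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the deterministic prisoner's dilemma of Nowak and May on sparse random graphs of large connectivity $\alpha$. Each agent starts as a cooperator independently with probability $p\in(0,1)$. The main result concerns graphs in which an ordinary site has on average $L\le\alpha$ hubs among its neighbors. The connectivities of the hubs follow a power law of exponent at least $3$, with an exponential cutoff in a prescribed range. We prove that, for every $p$ and $\varepsilon>0$, if $L$ is large and the temptation satisfies $1<T\le1+c/\log L$, then in the thermodynamic limit a fraction $1-\varepsilon$ of the agents cooperate forever after a bounded number of generations. The constants depend on $p$, $\varepsilon$ and the exponents, but not on $\alpha$. On regular and Poissonian graphs, in contrast, the density of cooperators stays below $e^{-c'\alpha(T-1)^2}$ once $T-1$ exceeds a large multiple of $\sqrt{\log\alpha/\alpha}$. Thus, at a fixed small temptation, a fraction $O(1/\alpha)$ of hubs turns almost complete defection into almost complete cooperation. For regular and Poissonian graphs with $T-1\ll(\alpha\log\alpha)^{-1/2}$, we also compute the limit as $\alpha\to\infty$ of the density at every fixed generation.
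\end{abstract}

\maketitle

\section{Introduction}

A basic question of evolutionary game theory is how cooperation can spread among individuals who would each do better by defecting \cite{AH}. Its standard model is the Prisoner's Dilemma. Two cooperators earn more than two defectors, but a defector who meets a cooperator earns the largest payoff of all, the temptation $T$.

Nowak and May \cite{NM} found that the pattern of interactions can be enough to sustain cooperation. In their game each agent plays with her neighbors and then copies the best performer in her neighborhood. Dur\'an and Mulet \cite{DM} took this game to regular and Poissonian random graphs. Their simulations suggested that at high connectivity the outcome does not depend on the initial density of cooperators, and that fluctuations of the connectivity favor cooperation. They attributed the second effect to highly connected cooperators acting as seeds, and left broader distributions of the connectivity for later work.

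The effect of heterogeneity became a central topic after the simulations of Santos and Pacheco on scale-free networks \cite{SP05}; see also \cite{GG,SF}. The accepted explanation is that a defecting hub converts her neighbors and so destroys her own payoff \cite{SP06}. It has been worked out on simple graphs with two hubs \cite{SF,Floria}. On random regular graphs, the survival of cooperators through star-shaped clusters has been studied numerically and by local estimates \cite{KR,Seg}.

Most of the mathematical theory concerns weak selection \cite{Ohtsuki,Allen,MS,WLS}. There high connectivity is an obstacle. For death--birth updating on large regular graphs the benefit-to-cost ratio must exceed the connectivity \cite{Ohtsuki}, and a mean-field calculation indicates that heterogeneity raises this threshold \cite{Konno}. Beyond weak selection there are rigorous results for graphs such as cycles and complete graphs \cite{ESS,CDM}. The closest result to ours is that of Svoboda and Chatterjee \cite{SC}, who construct special networks on which rare cooperators take over under a stochastic update. To our knowledge, it has not been proved that the rule of Nowak and May leads from a random start to lasting, nearly complete cooperation on a sparse random graph.

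In this work we prove such a theorem for uncorrelated random graphs with hubs (Theorem \ref{thm:main}). The connectivities of the hubs follow a power law of exponent at least $3$ with a suitable cutoff, and an ordinary site must have sufficiently many hubs among its neighbors. The initial density of cooperators is any fixed number in $(0,1)$. The temptation must be close to $1$, but it need not approach $1$ as the mean connectivity grows.

The proof starts from the idea of \cite{SP06} and adds the following observation. One of the largest hubs needs at least three generations to recover her payoff after defecting. Hence defection cannot return along the link by which it came, and on a tree it must arrive from ever more distant sites, whose initial strategies are still undisclosed. This gives every hub that dominates her neighborhood repeated chances to become a permanent cooperator.

We also treat the two ensembles of \cite{DM} at large connectivity $\alpha$. If $T-1\ll(\alpha\log\alpha)^{-1/2}$, the density of cooperators at each fixed generation has an explicit limit, which tends to $1$ with the generation (Theorem \ref{thm:weak}). If $T-1\gg(\log\alpha/\alpha)^{1/2}$, cooperation collapses and never recovers (Theorem \ref{thm:collapse}). So it is the hubs that produce the takeover in Theorem \ref{thm:main}.

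Section \ref{sec:model} defines the model. Section \ref{sec:hom} deals with fixed and Poissonian connectivity, and Section \ref{sec:hubs} contains the main theorem and its proof. The conclusions follow, and the Appendix proves Theorem \ref{thm:weak}.

\section{Model}
\label{sec:model}

Each of the $N$ sites of a graph holds a cooperator ($C$) or a defector ($D$). Linked agents play a game in which the row player receives
\[
\begin{array}{c|cc}
 & D & C\\ \hline
D & 0 & T\\
C & S & 1
\end{array}
\qquad\qquad 1<T<2,\quad 1-T\le S\le 0 .
\]
The case $S=0$ is the game of \cite{NM,DM}. The case $S=1-T$ is the donation game with benefit-to-cost ratio $T/(T-1)$.

Let $d_v$ be the connectivity of site $v$, and let $N[v]$ consist of $v$ and its neighbors. Let $s_v(t)$ be the number of cooperating neighbors at time $t$. The payoff $g_v(t)$ is $Ts_v(t)$ for a defector and $s_v(t)+S(d_v-s_v(t))$ for a cooperator. In both cases
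\begin{equation}
s_v(t)-(T-1)d_v\le g_v(t)\le Ts_v(t).
\label{eq:pay}
\end{equation}
At time $0$ each agent cooperates with probability $p\in(0,1)$, independently of the others and of the graph. At time $t+1$ every site $v$ takes the strategy that the best paid site of $N[v]$ had at time $t$. Ties may be broken in any way. The density of cooperators is $\rho_c(t)$.

We consider three kinds of graph. The first is the uniformly random graph of fixed connectivity $\alpha$. The second is the Poissonian graph, with each link present independently with probability $\alpha/N$.

The third is a \emph{graph with hubs}, of the type studied by Chung and Lu \cite{CL}. Fix exponents $\gamma$ and $\beta$ with
\begin{equation}
\gamma\ge1,\qquad \gamma\beta>1,\qquad \nu:=1-(\gamma-1)\beta>0 .
\label{eq:exp}
\end{equation}
For $\gamma=1$ any $\beta>1$ is allowed. Let $1<L\le\alpha$ and $K=L^\beta$. The sites receive independent weights. An ordinary site has weight $1$, and the weight of a hub has density proportional to
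\begin{equation}
w^{-\gamma-2}e^{-w/K},\qquad w>1 .
\end{equation}
The probability of being a hub is chosen so that hubs account for a fraction $L/\alpha$ of the mean weight $\langle w\rangle$. Sites $u,v$ are linked independently with probability $\min\{1,\alpha w_uw_v/(N\langle w\rangle)\}$. For large $N$ a site of weight $w$ thus has on average $\alpha w$ neighbors, of which $Lw$ are hubs. The fraction of hubs is at most $L/\alpha$, and the mean connectivity lies between $\alpha$ and $2\alpha$.

The limit $N\to\infty$ is always taken first. All three graphs then converge locally in probability to a tree \cite{vdH}. That is, the fraction of sites whose ball of a given radius has a given shape converges in probability to the corresponding probability for the root of the tree. The same is true when the independent initial strategies are included in the shape. In the first tree every site has $\alpha$ neighbors, and in the second every site has a Poisson($\alpha$) number of children. In the third, the root has the weight of a random site, and a site of weight $w$ has a Poisson($\alpha w$) number of children with independent size-biased weights.

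To control all times at once we use the following notion. An \emph{$R$-history} is a sequence of configurations of the tree that starts from the given initial strategies and obeys the update rule at the sites within distance $R$ of the root. Further away it is arbitrary.

\begin{lemma}
\label{lem:local}
Suppose that with probability at least $q$ the root has a given strategy on a given set of times, possibly infinite, in every $R$-history. Then for each $\eta>0$, with probability tending to one as $N\to\infty$, at least $(q-\eta)N$ sites of the graph have that strategy at all those times.
\end{lemma}

\begin{proof}
The event in question depends only on the ball of radius $R+2$ and its initial strategies. If a site of the graph has such a ball, the true evolution restricted to that ball extends to an $R$-history. Now apply local convergence.
\end{proof}

We shall follow sequences of parameters with $\alpha\to\infty$. A statement about the tree holds \emph{with high probability} (whp) if for every $\eta>0$ there is an $R$ such that, far enough along the sequence, with probability at least $1-\eta$ the statement is true in all $R$-histories. A statement that holds whp for each fixed index also holds whp for a tight random index. The letters $c$ and $C$ denote positive constants.

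\section{Fixed and Poissonian connectivity}
\label{sec:hom}

\subsection{Weak temptation}

For $t\ge0$ and $x\ge0$ put
\begin{equation}
b_t(x)=(1-p)\frac{p^t(1-e^{-x})^t}{t!},\qquad
A_t(x)=\int_0^x\Big(1-\sum_{n<t}b_n(y)\Big)dy,\qquad
\delta_t=\int_0^\infty b_t(x)e^{-A_t(x)}dx .
\end{equation}

\begin{theorem}
\label{thm:weak}
Consider graphs of fixed or Poissonian connectivity. Fix $p\in(0,1)$ and $t\ge0$. Let first $N\to\infty$ and then $\alpha\to\infty$, with $(T-1)\sqrt{\alpha\log\alpha}\to0$. Then $\rho_c(t+1)\to1-\delta_t$ in probability, and
\[
\delta_t\le\frac{1-p}{1-(1-p)e^p}\,\frac{p^t}{t!}.
\]
\end{theorem}

The proof is in the Appendix. The hypothesis covers regime {\bf I} of \cite{DM}, namely $T<\alpha/(\alpha-1)$. In this limit the initial density is forgotten faster than exponentially. The theorem says nothing about $t\to\infty$ at fixed $\alpha$.

\subsection{Collapse at larger temptation}

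\begin{theorem}
\label{thm:collapse}
For every $p\in(0,1)$ there are $c,C>0$ with the following property. Let $\alpha\ge3$ and $T-1\ge C\sqrt{\log\alpha/\alpha}$. Then on graphs of fixed or Poissonian connectivity, with probability tending to one as $N\to\infty$,
\[
\rho_c(t)\le e^{-c\alpha(T-1)^2}\qquad\text{for all }t\ge1 .
\]
\end{theorem}

\begin{proof}
Suppose that at time $0$ the site $v$ has a defecting neighbor, and that $|s_u(0)-p\alpha|\le(T-1)p\alpha/4$ for all $u\in N[v]$. Then $v$ defects at time $1$, because $T(1-\frac{T-1}4)>1+\frac{T-1}4$. By Chernoff's bound these conditions fail at the root of the tree with probability at most $q=C_1\alpha e^{-c_1\alpha(T-1)^2}$, where $c_1,C_1$ depend on $p$. So we may assume that the set $A$ of cooperators at time $1$ has at most $2qN$ elements. If $C$ is large, then $\alpha$ is large and $24q\le\alpha^{-6}$.

We continue with an edge count familiar from bootstrap percolation (see, e.g., \cite{FKR}). The expected number of sets of $m\le\alpha^{-6}N$ sites that span at least $j=\lceil5m/4\rceil$ links is at most
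\[
\binom Nm\binom{m(m-1)/2}{j}\Big(\frac{2\alpha}N\Big)^j\le\Big(e^{9/4}\alpha^{5/4}(m/N)^{1/4}\Big)^m .
\]
For fixed connectivity this bound refers to the pairing model, which gives a simple graph with probability bounded away from zero. The sum over $m$ tends to zero, so we may assume that there is no such set.

Starting from $A$, repeatedly add either a site with two neighbors in the current set, or two adjacent sites that each have a neighbor in it. After $k$ sites have been added, the set spans at least $3k/2$ links. Hence $k\le5|A|$ throughout, and the process stops at a set $B$ with $|B|\le12qN$. Let $N[B]$ be $B$ together with its neighbors. Every site of $N[B]\setminus B$ has exactly one neighbor in $N[B]$.

Suppose that at some time all cooperators lie in $N[B]$, and let $v\notin N[B]$. A cooperating neighbor of $v$ lies in $N[B]\setminus B$ and so earns at most $1$. If such a neighbor exists, $v$ earns at least $T$. In either case $v$ keeps defecting. Thus the cooperators never leave $N[B]$. Finally, with probability tending to one,
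\[
|N[B]|\le\Big(|B|\sum_v(d_v+1)^2\Big)^{1/2}\le2\alpha\sqrt{12q}\,N ,
\]
which gives the result for large $C$.
\end{proof}

\section{Graphs with hubs}
\label{sec:hubs}

\begin{theorem}
\label{thm:main}
Fix $\gamma,\beta$ satisfying (\ref{eq:exp}), $p\in(0,1)$ and $\varepsilon>0$. There are $c>0$, $L_0$ and $t_0$ such that the following holds whenever
\[
\alpha\ge L\ge L_0,\qquad 1<T\le1+\frac{c}{\log L},\qquad 1-T\le S\le0 .
\]
On the graph with hubs, with probability tending to one as $N\to\infty$, at least $(1-\varepsilon)N$ agents cooperate at all times $t\ge t_0$.
\end{theorem}

The two extreme choices of $L$ are of particular interest. For $L=L_0$, the graph is Poissonian apart from a fraction at most $L_0/\alpha$ of hubs, and the allowed temptation does not depend on $\alpha$. In the donation game, a fixed benefit-to-cost ratio then suffices at arbitrarily large connectivity. For $L=\alpha$, the graph is scale-free with exponent $\gamma+2$ and cutoff $\alpha^{1+\beta}$, and cooperation takes over up to $T=1+c/\log\alpha$. At the largest allowed temptation, in both cases, Theorem \ref{thm:collapse} gives $\rho_c\le\exp(-\alpha^{1-o(1)})$ for the homogeneous graphs.

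For the proof, fix any sequence of parameters with
\begin{equation}
L\to\infty,\qquad\alpha\ge L,\qquad(T-1)\log L\to0 .
\label{eq:seq}
\end{equation}
We shall find $R$ and $t_1$ such that, far enough along the sequence, with probability at least $1-\varepsilon/2$ the root cooperates at all times $t\ge t_1$ in every $R$-history. This suffices. If the theorem were false, counterexamples for $c=1/n$ and $L_0=t_0=n$ would form a sequence (\ref{eq:seq}), contradicting Lemma \ref{lem:local}.

Going from a site to its heaviest neighbor, and repeating, one soon reaches a hub that is heavier than all her neighbors. We show that such hubs become permanent cooperators, and that cooperation then descends from them to the root.

\subsection{The hierarchy of weights}

Let $G(\lambda)$ be the mean number of children heavier than $\lambda\ge1$ of a site of weight $1$. It is proportional to $\int_\lambda^\infty w^{-\gamma-1}e^{-w/K}dw$, and $G(1)=L$. Its logarithmic slope is
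\[
h(\lambda)=-\frac{\lambda G'(\lambda)}{G(\lambda)}=\Big(\int_1^\infty y^{-\gamma-1}e^{-(y-1)\lambda/K}dy\Big)^{-1}.
\]
The function $h$ is increasing. Using $e^{-(y-1)}\le1/y$, we get
\begin{equation}
\gamma+\frac\lambda K\le h(\lambda)\le\gamma+1+\frac\lambda K,\qquad
G(\lambda)=L\,\frac{h(1)}{h(\lambda)}\,\lambda^{-\gamma}e^{-(\lambda-1)/K}.
\label{eq:h}
\end{equation}
Two scales matter. The first is $w_-=L^{1/\gamma}$, the typical weight of the heaviest neighbor of an ordinary site. The second is the solution $w_*$ of $w_*G(w_*)=1$, at which a site has on average one heavier child. From (\ref{eq:h}),
\begin{align}
&G(\lambda)\le(w_-/\lambda)^\gamma\ \text{ for all }\lambda\ge1,\qquad G(\lambda)\ge c\,(w_-/\lambda)^\gamma\ \text{ for }1\le\lambda\le K,\label{eq:G1}\\
&w_*\sim\nu K\log L,\qquad G(yw_*)=L^{-\beta+(1-y)\nu+o(1)}\ \text{ for fixed }y>0.\label{eq:G2}
\end{align}
By (\ref{eq:exp}), $w_-\ll K$ and $\nu\le1/\gamma$. A size-biased weight $W$ satisfies $\PP(W>\lambda)=G(\lambda)/\alpha$, so
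\begin{equation}
\PP(W>\lambda)\le1/\lambda,\qquad\EE W^{1/2}\le2,\qquad\EE W=O(\log L).
\label{eq:W}
\end{equation}
The weight of the root is stochastically smaller than $W$, and hence tight.

Generation $j$ of the tree has $O((\alpha\log L)^j)$ sites on average. By Chernoff's bound and a union bound, whp all the sites within any fixed distance of the root satisfy
\begin{equation}
d_v=\alpha w_v\big(1+O(L^{-1/3})\big),\qquad s_v(0)=p\alpha w_v\big(1+O(L^{-1/3})\big).
\label{eq:deg}
\end{equation}

Label the children of $v$ by $v1,v2,\dots$ in order of decreasing weight, and those of the root by $1,2,\dots$. A site is \emph{fixed} if its label does not depend on $L$. We generate the hubs among the children of $v$ through
\begin{equation}
G(w_{vi})=\xi_{vi}/w_v\qquad(\text{for }\xi_{vi}<Lw_v),
\label{eq:xi}
\end{equation}
where $\xi_{v1}<\xi_{v2}<\cdots$ are the points of a Poisson process of rate one. These processes are independent for different $v$. We use the same processes, and the same initial strategy for each label, along the whole sequence. Each fixed site other than the root is whp a hub.

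\begin{lemma}
\label{lem:weights}
There are $a\in(0,1/3)$ and $j_0\ge3$ such that the following hold for each fixed site $v$ of generation $j\ge1$.

(i) If $j=1$, then $\log(w_v/w_-)$ is tight. If $j\ge2$, then whp $w_v\ge L^aw_-$.

(ii) If $j<j_0$, then whp $w_v\le(1-a)w_*$. If $j\ge j_0$, then $w_v/w_*\to1$ in probability.

(iii) If $j\le j_0$, then whp $v$ is heavier than its parent.

(iv) For any other fixed site $u$, the quantity $|\log(w_u/w_v)|\log L$ is bounded away from zero in probability.
\end{lemma}

\begin{proof}
Put $e_0=0$ and $e_{j+1}=\min\{\beta,(1+e_j)/\gamma\}$. Since $(1+e)/\gamma-e\ge\nu/\gamma$ for $e\le\beta$, this sequence increases strictly until it reaches $\beta$, say at index $j_0-1$. As $e_1=1/\gamma<\beta$, we have $j_0\ge3$ and $e_2>1/\gamma$. Equations (\ref{eq:G1}), (\ref{eq:G2}) and (\ref{eq:xi}) give by induction that, in probability,
\[
G(w_v)=L^{-e_{j-1}+o(1)},\qquad w_v=L^{e_j+o(1)}.
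\]
This proves (i) for $j\ge2$, and the case $j=1$ follows directly from (\ref{eq:G1}) and (\ref{eq:xi}). Comparing the first formula with (\ref{eq:G2}) proves (ii). Statement (iii) follows from the growth of $e_j$ if $j<j_0$, and from (ii) if $j=j_0$.

For (iv), note that $h=O(\log L)$ on $[1,2w_*]$. So it is enough to bound $|\log G(w_u)-\log G(w_v)|$ away from zero in probability. For siblings it equals $|\log(\xi_u/\xi_v)|$, which is positive and does not depend on $L$. Otherwise we may assume that the generation of $u$ is at most that of $v$. Then $\log\xi_v$ has a bounded density and is independent of $w_u$ and of the weight of the parent of $v$. The claim follows from (\ref{eq:xi}).
\end{proof}

Let $y$ be a fixed child of the root. Its \emph{ascent} is the sequence $y_1=y$, $y_{j+1}=y_j1$. Let $J$ be the first $j$ for which $y_{j+1}$ is lighter than $y_j$, and call $y_J$ the \emph{summit}. By (iii), whp $J\ge j_0$, the site $y_{j+1}$ is the heaviest of $N[y_j]$ for $j<J$, and the summit is the heaviest of its own neighborhood. By (ii) and (\ref{eq:xi}), whp $J$ is at most the first $j>j_0$ with $\xi_{y_{j+1}}>2\xi_{y_j}$. These $\xi$ are independent exponential variables, so $J$ is tight.

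\subsection{Payoffs of the hubs}

Put $m_0=p$, and $m_t=1$ for $t\ge1$. We call $v$ \emph{full} at time $t$ if
\[
s_v(t)\ge m_t\,\alpha w_v\,(1-L^{-a/2}).
\]
By (\ref{eq:deg}), every fixed site is whp full at time $0$.

\begin{lemma}
\label{lem:dom}
Fix $v$ and $i$. Whp the following holds at all times: if $u\in N[v]$ is full and $w_u\ge w_{vi}$, then $u$ earns more than every lighter site of $N[v]$.
\end{lemma}

\begin{proof}
The site $u$ is one of $v$, its parent, and $v1,\dots,vi$. Apply Lemma \ref{lem:weights}(iv) to these sites and to $v(i+1)$. If $\eta>0$ is small, then with probability close to one every lighter $u'\in N[v]$ has $w_{u'}\le w_u(1-\eta/\log L)$. On the other hand, (\ref{eq:pay}), (\ref{eq:seq}) and (\ref{eq:deg}) give
\[
g_{u'}(t)\le m_t\alpha w_{u'}\big(1+o(1/\log L)\big),\qquad g_u(t)\ge m_t\alpha w_u\big(1-o(1/\log L)\big).\qedhere
\]
\end{proof}

Call a child $x$ of $v$ \emph{$\lambda$-loyal} if $x$ and all its children have weight at most $\lambda$. By (\ref{eq:pay}) and (\ref{eq:deg}), such a child copies $v$ whenever $g_v(t)\ge3\alpha\lambda$. Given $w_v$, the unordered children of $v$ carry independent, identically distributed subtrees. By (\ref{eq:W}), each child fails to be $\lambda$-loyal with probability at most
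\begin{equation}
\EE\min\{1,2WG(\lambda)\}\le C\min\big\{G(\lambda)^{1/2},\,G(\lambda)\log L\big\}.
\label{eq:loyal}
\end{equation}

\begin{lemma}
\label{lem:follow}
Fix $\kappa\in(0,1)$ and a site $v$ of generation $j\ge2$. Whp the following hold at all times $t$ with $s_v(t)\ge\kappa\alpha w_v$.

(i) If $v$ cooperates at time $t$, then $v$ is full at time $t+1$.

(ii) If $v$ defects at time $t$ and $j\ge j_0$, then $g_v(t+1)\le\alpha w_-$.
\end{lemma}

\begin{proof}
Take $\lambda=\kappa w_v/4$. Then $g_v(t)\ge3\alpha\lambda$, so all the $\lambda$-loyal children copy $v$. Given $w_v$, the number of other children has mean at most $C\alpha w_vG(\lambda)\log L$. By (\ref{eq:G1}) and Lemma \ref{lem:weights}(i), this is $O(\alpha w_vL^{-a}\log L)$. Markov's inequality and (\ref{eq:deg}) give (i). If $j\ge j_0$, then by (\ref{eq:G2}) the mean is at most $\alpha L^{(1-\kappa/5)\nu+o(1)}$. This is $o(\alpha w_-)$ because $\nu\le1/\gamma$, and (ii) follows in the same way.
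\end{proof}

Next we show that a hub who has lost her influence has a mixed neighborhood.

\begin{lemma}
\label{lem:mixed}
There are positive constants $c_*$ and $c_0,c_1,\dots$ such that, for each fixed site $v$ other than the root, the following hold.

(i) Whp, for all $t\ge0$: if $v$ cooperates at time $t$ or $g_v(t)\le\alpha w_-$, then $s_v(t+1)\ge c_*\alpha w_v$.

(ii) For each fixed $t$, whp: if $g_v(t)\le\alpha w_-$, then $s_v(t+1)\le(1-c_t)\alpha w_v$.
\end{lemma}

\begin{proof}
Consider the subtree of an unordered child $x$ of $v$, labelled with $x$ as its root. The preceding arguments only required the weight of the root to be tight, and they never used the update rule at the root. They therefore apply to this subtree, whatever strategies $x$ and $v$ take.

Let $y$ be the heaviest child of $x$. For a small constant $\delta>0$, let $\mathcal A$ be the event
\[
w_x\le2,\qquad\delta/2<\xi_1<\delta,\qquad\xi_2>1 .
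\]
Its probability is bounded away from zero. On $\mathcal A$, by (\ref{eq:G1}), $w_y$ is of order $\delta^{-1/\gamma}w_-$, and the other children of $x$ have weight at most $2w_-$. Put $\lambda=pw_y/8$, so that $G(\lambda)\le C\delta$. Choose $\delta$ so small that $\lambda\ge2w_-$ and that the bound (\ref{eq:loyal}) is at most $1/4$. Then whp on $\mathcal A$ the site $y$ has at least $\alpha w_y/2$ children that are $\lambda$-loyal.

By induction on $t$, if $y$ cooperated at all times before $t$, then $s_y(t)\ge p\alpha w_y/2$ and hence $g_y(t)\ge3\alpha\lambda$. In that case $x$ copies either $y$ or $v$ at time $t$, and it copies $y$ if $g_v(t)\le\alpha w_-$.

Now let $y_1,\dots,y_J$ be the ascent of $y$. If $2\le j\le J$ and $y_j$ cooperated at all times before $t$, then $y_j$ is full at time $t$ by Lemma \ref{lem:follow}(i). By Lemma \ref{lem:dom} it is then copied by $y_{j-1}$, and also by itself if $j=J$. We use this in two ways.

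First, if $y_1,\dots,y_J$ all start as cooperators, they cooperate forever. Choose $J_0$ with $\PP(J>J_0)\le\PP(\mathcal A)/2$ for large $L$. Then this happens, together with $\mathcal A$, with probability at least $p^{J_0}\PP(\mathcal A)/2$.

Second, suppose that $J\ge t+1$, that $y_1,\dots,y_t$ start as cooperators, and that $y_{t+1}$ starts as a defector. Then $y_{t+1-n}$ defects for the first time at time $n$, for $0\le n\le t$. In particular $y$ does so at time $t$. By (\ref{eq:xi}) and induction along the ascent, on $\mathcal A$ we have $J\ge t+1$ whenever $\xi_{y_1}>\dots>\xi_{y_{t+1}}$. Given $\mathcal A$, this has probability at least $(1-e^{-\delta/2})^t/t!$.

So each of the two situations, including the whp statements that it needs, has probability bounded away from zero for a suitable $R$, and it is determined by the subtree of $x$. By the law of large numbers, each occurs whp for a positive fraction of the children of $v$. The first gives (i) and the second gives (ii).
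\end{proof}

\subsection{Dynamics of the largest hubs}

The last two lemmas suggest an automaton, defined on any locally finite tree with distinct weights. Each site has a strategy and one of three states: $\sF$ (full), $\sE$ (exhausted) or $\sI$ (intermediate). Initially all sites are in state $\sF$, and they cooperate independently with probability $p$. All sites are updated at once by two rules.

\begin{itemize}
\item The \emph{model} of $v$ is the heaviest site of $N[v]$ in state $\sF$, and $v$ takes its strategy. If there is no such site, $v$ cooperates.
\item State $\sE$ becomes $\sI$. States $\sF$ and $\sI$ become $\sF$ if the current strategy is $C$, and $\sE$ if it is $D$.
\end{itemize}

Defection is thus followed by a refractory period, as in excitable media \cite{GH}. The following lemma is the heart of the proof.

\begin{lemma}
\label{lem:auto}
Let $z$ be heavier than all its neighbors. With probability at least $1-(1-p^5)^k$, in the automaton $z$ is a cooperator in state $\sF$ at time $5k$.
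\end{lemma}

\begin{proof}
By induction on $n$, the strategy and the model of a site at time $n$ depend only on the initial strategies within distance $n$ of it. Its state at time $n$ depends only on those within distance $n-1$. Let $\mathcal F_t$ be generated by the initial strategies within distance $t$ of $z$.

Say that a site \emph{fires} when it is a defector in state $\sF$. A site that fires at time $n$ is not in state $\sF$ at times $n+1$ and $n+2$. Call a time $t\ge1$ \emph{free} if $z$ fires neither at $t-1$ nor at $t-2$. This event belongs to $\mathcal F_{t-1}$. We claim that on it
\begin{equation}
\PP(z\text{ cooperates at time }t\mid\mathcal F_{t-1})\ge p .
\label{eq:fresh}
\end{equation}

To see this, put $z_t=z$, and for $n=t-1,\dots,0$ let $z_n$ be the model of $z_{n+1}$ at time $n$. The site $z_{n+1}$ is within distance $t-n-1$ of $z$, so this sequence is determined by $\mathcal F_{t-1}$. If some model is missing, $z$ cooperates at time $t$. Otherwise $z$ has at time $t$ the initial strategy of $z_0$.

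Suppose that this strategy is $D$. Then $z_n$ fires at time $n$ for every $n<t$. The refractory period and the freeness of $t$ imply that $z_{n+1}\ne z_n$ and $z_{n+2}\ne z_n$ whenever these sites are defined. On a tree this forces $z_0$ to be at distance exactly $t$ from $z$. Hence, if $z_0$ is closer, $z$ certainly cooperates at time $t$. If $z_0$ is at distance $t$, its initial strategy is independent of $\mathcal F_{t-1}$. This proves (\ref{eq:fresh}).

Consider the five times $n+1,\dots,n+5$. Given $\mathcal F_n$, with probability at least $p^5$ the site $z$ cooperates at all the free times among them. Every time at which $z$ is in state $\sF$ is free, so in this case $z$ fires at none of the five. Then $n+3$, $n+4$ and $n+5$ are free, and $z$ cooperates at these times. Whatever its state at time $n+3$, it is in state $\sF$ at time $n+5$. From then on $z$ is its own model and never changes. Applying this to $k$ successive blocks proves the lemma.
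\end{proof}

We now check that the largest hubs follow the automaton. Fix a site $r$ of generation $j_0$. Let $\mathcal T_r$ be the tree formed by $r$ and the descendants reached from it through hubs. Run the automaton on $\mathcal T_r$ with the same initial strategies as the game.

\begin{lemma}
\label{lem:agree}
For each fixed $t$ and each fixed $v\in\mathcal T_r$, whp $v$ has the same strategy at time $t$ in the game and in the automaton. Moreover, whp:

in state $\sF$, the site $v$ is full at time $t$;

in state $\sE$, $g_v(t)\le\alpha w_-$;

in state $\sI$, $c_*\alpha w_v\le s_v(t)\le(1-c_{t-1})\alpha w_v$.
\end{lemma}

\begin{proof}
We first show that the model of $v$ is always one of a tight number of sites. Let $i$ be the first index such that $vi$ and $vi1$ start as cooperators and
\[
\xi_{vi1}<\min\{\xi_v,\,\xi_{vi},\,\xi_{vi11}\}.
\]
This index is almost surely finite and does not depend on $L$. By (\ref{eq:xi}) and Lemma \ref{lem:weights}(ii), whp $vi1$ is heavier than $v$, $vi$ and $vi11$. It is then the heaviest site of both $N[vi]$ and $N[vi1]$. In the automaton, $vi$ and $vi1$ are therefore always cooperators in state $\sF$. So the model of $v$ always exists and is at least as heavy as $vi$. If $v=r$, the parent of $v$ is whp lighter than $vi$, again by Lemma \ref{lem:weights}(ii).

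We now use induction on $t$, for all fixed sites at once. The case $t=0$ follows from (\ref{eq:deg}). Assume the statement at time $t$. Since $i$ is tight, it holds whp for all the sites of $N[v]$ that are at least as heavy as $vi$. Let $u$ be the model of $v$ at time $t$. It is full, so by Lemma \ref{lem:dom} it earns more than all lighter sites of $N[v]$.

A heavier site can exist only if $t\ge1$, and it must be in state $\sE$ or $\sI$. It earns at most $(1-c_{t-1}+o(1))\alpha w_*$, whereas $u$ earns $(1+o(1))\alpha w_*$. Thus $v$ copies $u$ in the game as well, and the two strategies of $v$ agree at time $t+1$.

If $v$ is in state $\sF$ or $\sI$ at time $t$, the required bound at time $t+1$ is Lemma \ref{lem:follow} with $\kappa=\min\{c_*,p/2\}$. If $v$ is in state $\sE$, it is Lemma \ref{lem:mixed}.
\end{proof}

\subsection{From the summits to the population}

\begin{proof}[Proof of Theorem \ref{thm:main}]
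Let $y$ be a fixed child of the root, with ascent $y_1,\dots,y_J$, and take $r=y_{j_0}$. Whp the summit lies in $\mathcal T_r$. It is determined by the weights, which are independent of the initial strategies, and $J$ is tight. So Lemmas \ref{lem:auto} and \ref{lem:agree} apply to it. Outside an event of probability at most $(1-p^5)^k$, whp the summit is a full cooperator at time $5k$. By Lemmas \ref{lem:dom} and \ref{lem:follow}(i), it then copies itself and remains a full cooperator forever.

Suppose that $j<J$ and that $y_{j+1}$ is a full cooperator from time $t$ on. By Lemma \ref{lem:dom}, $y_j$ cooperates from time $t+1$ on. By Lemma \ref{lem:mixed}(i), $s_{y_j}\ge c_*\alpha w_{y_j}$ from time $t+2$ on. If $j\ge2$, Lemma \ref{lem:follow}(i) shows that $y_j$ is full from time $t+3$ on. Descending in this way, we find that from time $5k+3J$ on the site $y$ cooperates and $s_y\ge c_*\alpha w_y$.

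By (\ref{eq:G1}) and (\ref{eq:xi}), for each fixed $I$ the children of the root whp satisfy $w_{I+1}/w_1\le C(\xi_1/\xi_{I+1})^{1/\gamma}$, with $C$ independent of $I$. Choose $I$ so that $w_{I+1}\le c_*w_1/3$ with probability at least $1-\varepsilon/8$ for large $L$. Then choose $k$ with $I(1-p^5)^k\le\varepsilon/8$. Choose $J_1$ so that, with probability at least $1-\varepsilon/8$, the ascents of the children $1,\dots,I$ all have $J\le J_1$. Finally choose $R$ so that the whp statements used for these children fail with total probability at most $\varepsilon/8$.

Outside the exceptional events, from time $5k+3J_1$ on the children $1,\dots,I$ all cooperate, and child $1$ earns more than the root and more than every child of index above $I$. The root must then copy one of the first $I$ children. So, with probability at least $1-\varepsilon/2$, it cooperates at all times $t\ge t_1=5k+3J_1+1$ in every $R$-history, as required.
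\end{proof}

\section{Conclusions}

We have proved that the distribution of the connectivity can decide the outcome of the game of Nowak and May on random graphs. At any fixed temptation, highly connected regular and Poissonian graphs retain an exponentially small density of cooperators. With hubs of the kind considered here and a sufficiently small temptation, all but an arbitrarily small fraction of the agents become permanent cooperators, from any fixed initial density in $(0,1)$. On these graphs, the two phenomena reported by Dur\'an and Mulet, loss of memory and enhancement by fluctuating connectivity, have a common cause. A defecting hub keeps receiving new chances to cooperate, while a dominant hub who has settled as a cooperator is never dislodged.

The results have definite limits. The constants in Theorem \ref{thm:main} are not explicit, and we do not know whether the order $1/\log L$ is optimal. In particular, we have not proved takeover in the whole range $1<T<2$. Power laws without a cutoff, or with exponent below $3$, are not covered. The long-time behavior in the setting of Theorem \ref{thm:weak} also remains open.

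\appendix*
\section{The density of cooperators at weak temptation}

We prove Theorem \ref{thm:weak} on the tree, which suffices by Lemma \ref{lem:local}. Let $n_v$ be the number of children of $v$ that start as cooperators. Let $Q(k)$ be the probability that a Binomial($\alpha-1,p$) or, respectively, a Poisson($p\alpha$) variable is at least $k$. Call $x_v=\alpha Q(n_v)$ the \emph{level} of $v$.

The tail $Q$ is asymptotic to the corresponding normal tail for deviations $o(\alpha^{2/3})$ \cite{Feller}. This has two consequences. First, the levels of the children of a site converge to a Poisson process of rate one on $(0,\infty)$, marked with independent initial strategies. This remains true given that the site has its own level in a compact subset of $(0,\infty)$, since then $n_v=p\alpha+O(\sqrt{\alpha\log\alpha})$. Second, if $x_u\le x<x'\le x_v$ with $x,x'$ fixed, then $n_u-n_v\ge c\sqrt{\alpha/\log\alpha}$. When $d_v\le2\alpha$, the hypothesis on $T$ gives $g_v(0)=n_v+o(\sqrt{\alpha/\log\alpha})$ and $g_v(t)=s_v(t)+o(\alpha)$. So at time $0$, of two sites with levels separated in this way, the one of lower level earns more.

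Let $v'$ be the child of $v$ of lowest level. Put $\tau_v=0$ if $v$ starts as a defector. Otherwise put $\tau_v=1+\tau_{v'}$ if $x_{v'}<x_v$, and $\tau_v=\infty$ if not. In the limit, the levels of $v',v'',\dots$ are independent exponential variables. Given $x_v=x$, the first $t$ of them decrease from $x$ with probability $(1-e^{-x})^t/t!$, and therefore $\tau_v=t$ with probability $b_t(x)$.

Given $t$, let $u^*$ be the child of $u$ of lowest level among those with $\tau\ge t$. In the limit its level has density $A_t'e^{-A_t}$, and the part of this density with $\tau_{u^*}=t$ is $b_te^{-A_t}$. Since $A_t'\ge1-(1-p)e^p>0$, the level of $u^*$ is tight, and the stated bound on $\delta_t$ holds. Put
\[
f_{t+1}(x)=1-\int_0^xb_t(y)e^{-A_t(y)}dy .
\]
This function is continuous and strictly decreasing on the compact interval $[0,\infty]$, and $f_{t+1}(\infty)=1-\delta_t$.

We prove two statements by induction. Each concerns the subtree of one site. It is meant to hold for arbitrary strategies of that site and of its parent, with the update rule imposed on the descendants down to a depth that depends only on $t$.

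\begin{description}
\item[$(\mathrm P_t)$, $t\ge1$.] For every $\eta>0$ there is $c>0$ such that the following holds with probability at least $1-e^{-c\alpha}$ for large $\alpha$. If $v$ cooperated at all times before $t$, then $|s_v(t)/\alpha-f_t(x_v)|\le\eta$. Otherwise $s_v(t)/\alpha\le f_t(\infty)+\eta$.
\item[$(\mathrm M_t)$, $t\ge0$.] With probability tending to one, at time $t$ the site $u^*$ earns more than $u$ and all the other children of $u$, and it defects exactly when $\tau_{u^*}=t$. If $t\ge1$, also $g_{u^*}(t)/\alpha=f_t(x_{u^*})+o(1)$.
\end{description}

\emph{$(\mathrm P_1),\dots,(\mathrm P_t)$ imply $(\mathrm M_t)$.} By a union bound, these statements and the bound $d_v\le2\alpha$ hold at all sites within distance $t+2$ below $u$, including $u$. The level of $u$ tends to infinity in probability. Take a child of $u$ of bounded level, and follow the map $v\mapsto v'$ from it for as long as the level decreases, up to $t$ steps. For each $v$ on this path, the lowest level in $N[v]$ belongs to $v'$, or to $v$ if the decrease stops there. It is separated from the next level by a gap bounded away from zero in probability.

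If the site with this lowest level cooperated at all times before $n\le t$, it is the best paid in $N[v]$ at time $n$. For $n=0$ this was noted above. For $n\ge1$ it follows from $(\mathrm P_n)$ with small $\eta$, because $f_n$ is strictly decreasing. Consequently a cooperator $v$ on the path copies $v'$ up to and including the first defection of $v'$, and a cooperator at which the decrease stops copies itself. By induction on time, the child that we started from cooperates at all times $n\le t$ smaller than its $\tau$, and defects at time $\tau$ if $\tau\le t$.

It follows that $u^*$ cooperated at all times before $t$, and that it defects at time $t$ exactly when $\tau_{u^*}=t$. The children of lower level have already defected, so their payoffs are at most $\alpha(f_t(\infty)+o(1))$. The site $u$ and the children of higher level earn less than $u^*$ by $(\mathrm P_t)$, or by the ordering of the initial payoffs if $t=0$. This proves $(\mathrm M_t)$.

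\emph{$(\mathrm M_t)$, with $(\mathrm P_t)$ if $t\ge1$, implies $(\mathrm P_{t+1})$.} Apart from an exponentially small probability, the number of children of $v$ differs from $\alpha$ by an arbitrarily small fraction. Condition on this number and on the initial strategies of the children. What lies below the different children $u$ is then independent. Apply Hoeffding's inequality on a fine finite partition of $[0,\infty]$. Outside an exponentially unlikely event, the conclusion of $(\mathrm M_t)$ holds for all but an arbitrarily small fraction of the children, and the empirical law of the level and strategy of $u^*$ is arbitrarily close to its limit.

If $t=0$, put $\tilde x=x_v$. If $t\ge1$, let $\tilde x\in[0,\infty]$ be the point at which $f_t$ is closest to $s_v(t)/\alpha$. The limiting law of $x_{u^*}$ has no atoms. Hence, up to an arbitrarily small fraction of the children and uniformly in $\tilde x$, a child $u$ copies $u^*$ if $x_{u^*}<\tilde x$, and copies $v$ otherwise. Up to an arbitrarily small error, then, $s_v(t+1)/\alpha$ equals $f_{t+1}(\tilde x)$ if $v$ cooperates at time $t$, and is at most $f_{t+1}(\infty)$ if $v$ defects. For $t\ge1$, $(\mathrm P_t)$ shows that $\tilde x$ is arbitrarily close in $[0,\infty]$ to $x_v$ if $v$ cooperated at all earlier times, and to $\infty$ otherwise. This proves $(\mathrm P_{t+1})$.

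Finally apply $(\mathrm M_t)$ with $u$ the root, whose extra child in the regular tree does not affect the limit. The root copies $u^*$, so it defects at time $t+1$ with limiting probability $\delta_t$ and cooperates with limiting probability $1-\delta_t$. \qed

\end{document}
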